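# On the Limit Laws of Random Knapsacks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Mamer and Schilling found the asymptotic value of the optimum $V_n$ of a unit knapsack filled from $n$ i.i.d. objects with weights $W>0$ and values $0<X<1$. We ask which nondegenerate laws can be limits of $(V_n-a_n)/s_n$ under their hypotheses. Every law can, along the full sequence $n\to\infty$, and at any prescribed smooth growth rate $o(\log^2 n)$. This rate is sharp. If the greedy cut-off ratio grows smoothly like $(\log n)^\alpha$, then $\alpha\ge2$ excludes laws of bounded support, and $\alpha>2$ leaves only infinitely divisible laws. With no smoothness assumption, $E(X^2/W)=\infty$ leaves only normal laws. Compound Poisson examples show that this condition is also sharp, which places a second threshold at the growth rate $\sqrt{n/\log n}$.

## 1 INTRODUCTION

Let $(W_i,X_i)$, $i\ge1$, be independent copies of a pair $(W,X)$, the weight and value of an object. The best packing of a unit knapsack from the first $n$ objects is worth

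$$V_n=\max\Big\{\sum_{i\in S}X_i:\ S\subseteq\{1,\dots,n\},\ \sum_{i\in S}W_i\le1\Big\}.\tag{1.1}$$

Under the mild assumption (A1) below, Mamer and Schilling (1988) proved that $V_n/b_n\to1$ in probability for an explicit sequence $b_n$. We study how far this law of large numbers can be refined to a limit theorem.

Normalized i.i.d. sums can converge only to stable laws, and normalized i.i.d. maxima only to extreme value laws. Our main result, Theorem 4, is that there is no such list for $V_n$: every nondegenerate law is a limit. Restrictions appear when the knapsack grows quickly enough, and we locate the growth rates at which they appear. For distributions whose growth is smooth in the sense defined in Section 2, the picture is as follows.

| Order of growth of $V_n$ | Nondegenerate limit laws |
|---|---|
| $(\log n)^\alpha$, $0<\alpha<2$ | every law occurs |
| $(\log n)^2$ | no law of bounded support occurs |
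| $(\log n)^\alpha$, $\alpha>2$; $\ n^\rho$, $0<\rho<\frac12$; $\ \sqrt n/(\log n)^\theta$, $\theta>\frac12$ | only infinitely divisible laws occur, including some non-normal ones |
| $\sqrt n/(\log n)^\theta$, $\theta\le\frac12$; $\ n^\rho$, $\frac12<\rho<1$ | only normal laws can occur |

First-order results for fixed capacity go back to Frieze and Clarke (1984), and Schilling (1990, 1994) developed them for several constraints. The distributional results we know concern special models. Van de Geer and Stougie (1991) prove asymptotic normality when the capacity is proportional to $n$. Boshuizen and Kertz (1999) prove weak limit theorems for objects of equal value. Arlotto, Kuo and Xie (2026) prove central limit theorems for online selection with equal values and a weight distribution of power type near zero.

Arbitrary limit laws are known for maxima along subsequences (Green, 1976) and for order statistics whose ranks may be chosen freely (Balkema and de Haan, 1978). In (1.1) we choose nothing but the distribution of a single object.

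Section 2 proves the restrictions on limit laws and states the theorems showing that they are sharp. Section 3 constructs the examples that prove those theorems.

## 2 RESULTS

Call $R=X/W$ the *ratio* of an object. Throughout we impose the assumption of Mamer and Schilling:

> **(A1)** $W>0$, $0<X<1$, and $R$ has a density that is positive on some half-line $(t_0,\infty)$.

DEFINITIONS: For $t>0$ put $F(t)=E(W;\,R\ge t)$ and $G(t)=E(X;\,R\ge t)$. For large $t$, $F$ is continuous and strictly decreasing to $0$. For large real $x$ let $t_x=F^{-1}(1/x)$; this is the nominal cut-off ratio of the greedy algorithm. The Mamer–Schilling sequence is $b_n=nG(t_n)$.

A *limit law* is a nondegenerate law $\mu$ such that $(V_n-a_n)/s_n\Rightarrow\mu$, as $n\to\infty$ through all integers, for some constants $a_n$ and $s_n>0$.

A *profile* is a positive $C^2$ function $v$ on a half-line with $v'>0$, $v(u)\to\infty$, and $v''/v'$ bounded. The distribution of $(W,X)$ *has profile $v$* if $e^uF(v(u))\to1$. The table above refers to the profiles $u^\alpha$, $e^{\rho u}$ and $e^{u/2}u^{-\theta}$.

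"With high probability" means with probability tending to $1$. Two observations are used without comment. An object of ratio at least $t$ weighs at most $1/t$. And the total weight of the sampled objects in a fixed class has variance at most $w$ times its mean, if all weights in the class are at most $w$.

**Lemma 1** *(i) $G\circ F^{-1}(y)=\int_0^yF^{-1}$ for small $y$.*

*(ii) If the distribution has profile $v$, then $t_x=v(\log x+o(1))$ and $v'=O(v)$. If also $v'/v\to\rho<1$, then $b_n\sim v(\log n)/(1-\rho)$.*

*(iii) $E(X^2/W)=\infty$ if and only if $\sum(b_n/n)^2=\infty$. For a distribution with profile $v$, this holds if and only if $\int^\infty v(u)^2e^{-u}du=\infty$.*

Proof: Under the measure $E(W;\,\cdot\,)$, the distribution of $F(R)$ near $0$ is Lebesgue measure. Since $X=WR$, this gives (i).

The formula for $t_x$ restates the definition of a profile, and $v(u)\ge\int_{u-1}^uv'\ge cv'(u)$ for a constant $c>0$. By (i), $b_n=\int_0^\infty t_{ne^z}e^{-z}dz$, so dominated convergence completes (ii).

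Since $X^2/W=WR^2\le R$, we have $E(X^2/W)<\infty$ exactly when $F^{-1}$ is square integrable near $0$. Now (iii) follows from (ii), the relation $t_n\le b_n=n\int_0^{1/n}F^{-1}$, and Hardy's inequality. ■

By (i), $G\circ F^{-1}$ is concave near $0$. The second assumption (A2) of Mamer and Schilling is therefore automatic, and their theorem applies to all the distributions below.

For $t>0$ define

$$Y_i=(X_i-tW_i)^+,\qquad L(t)=t+\sum_{i\le n}Y_i,\qquad \zeta=\sum_{i\le n}W_i1_{\{R_i\ge t\}}-1 .$$

The next lemma is a simple form of the familiar Lagrangian rounding argument; compare Lueker (1982).

**Lemma 2** *We have $V_n\le L(t)$. Suppose that, among the objects of weight at most $w$, those with ratio in $[t-h,t)$ have total weight at least $|\zeta|$, and so do those with ratio in $[t,t+h]$. Then*
$$L(t)-V_n\le h|\zeta|+(t+h)w.$$

Proof: Let $S_0=\{i:R_i\ge t\}$. For every set $S$,
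$$L(t)-\sum_{i\in S}X_i=t\Big(1-\sum_{i\in S}W_i\Big)+\sum_{i\in S\triangle S_0}W_i|R_i-t|.$$
This proves the first claim. If $\zeta>0$, delete objects of the second class from $S_0$ until the set fits. If $\zeta\le0$, add objects of the first class for as long as they fit. The unused capacity is at most $w$, and the weight moved is at most $|\zeta|+w$. ■

Our first restriction needs no smoothness.

**Theorem 1** *Assume (A1) and $E(X^2/W)=\infty$. Then $V_n$ is asymptotically normal along some subsequence. Consequently every limit law is normal.*

Proof: Put $A(t)=E(X^2;\,R\ge t)$. We first show that $A(2^{J+1})/F(2^J)$ is unbounded in $J$. If not, then $A(4t)\le CF(t)$ for all $t\ge1$. The quantity $I_N=E(X^2\min(R,N)^2)=\int_0^N2tA(t)\,dt$ then satisfies
$$I_N\le16+16C\,E\big(W\min(R,N)^2\big)\le16+16C\,E\big(X\min(R,N)\big)\le16+16C\sqrt{I_N}.$$
So $I_N$ is bounded and $E(XR)<\infty$, a contradiction.

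Let $J\to\infty$ along a sequence with $A(2^{J+1})/f\to\infty$, where $f=F(2^J)$. For $j\ge1$ put
$$m_j=\min(F(2^j),2f)-\min(F(2^{j+1}),2f).$$
Then $\sum_jm_j=2f$ and $\sum_{j<J}m_j=f$, and the least $j$ with $m_j>0$ tends to infinity. Indices with $m_{j+1}>8m_j$ contribute at most $f/4$ to these sums. Indices with $m_j<f/j^2$ contribute $o(f)$. Hence some $j<J$ satisfies
$$m_j\ge f/j^2,\qquad m_{j+1}\le8m_j.$$

The interval $I=[F(2^{j+1}),F(2^{j+1})+m_j]$ lies in $[f,2f]$, and $F^{-1}$ maps it into $[2^j,2^{j+1}]$. Apply the Hardy–Littlewood maximal inequality to the measure $-dF^{-1}$ on $I$. It yields a point $y$ in the middle third of $I$ such that, with an absolute constant $C$,
$$|F^{-1}(y')-F^{-1}(y)|\le C\,2^j|y'-y|/m_j\qquad(y'\in I).\tag{2.1}$$

Set $t=F^{-1}(y)$, $n=\lceil1/y\rceil$, $\ell=nm_j$ and $\sigma^2=nEY_1^2$. Then $1/(2j^2)\le\ell\le2$, so $\ell\sqrt t\to\infty$. On $\{R_1\ge2t\}$ we have $Y_1\ge X_1/2\ge tW_1$. As $t\le2^J$, it follows that
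$$\sigma^2\ge A(2^{J+1})/(8f)\to\infty.$$

Next, $0\le E\zeta\le y\le1/t$ and $n(F(t)-F(2t))\le9\ell$. Splitting the variance of $\zeta$ at ratio $2t$ gives
$$E\zeta^2\le d^2:=t^{-2}+9\ell/t+\min(\sigma^2/t^2,\ 2/t).$$
Here $1/t\le d=O(t^{-1/2})=o(\ell)$.

Fix a large $K$. Consider the objects with $F(R_i)\in(y,y+Kd/n]$ and those with $F(R_i)\in[y-Kd/n,y]$. Both intervals eventually lie in $I$, so these objects weigh at most $2/t$. In each class the total weight has mean $Kd$ and variance at most $2Kd^2$. With probability $1-O(1/K)$, both totals are at least $Kd/2$ and $|\zeta|\le Kd/2$.

By (2.1), Lemma 2 then applies with $w=2/t$ and $h=CKtd/\ell$. Since $K$ is arbitrary, $L(t)-V_n=O_P(1+td^2/\ell)$. Moreover
$$\frac{td^2}{\ell}\le\frac1{t\ell}+9+\frac{2\sigma}{\ell\sqrt t}=o(\sigma).$$

Finally, $0\le Y_i\le1$ and $P(Y_1>0)\to0$. Thus $\operatorname{Var}L(t)\sim\sigma^2\to\infty$, and Lindeberg's theorem gives $(V_n-EL(t))/\sigma\Rightarrow N(0,1)$ along our sequence. The last assertion follows from the convergence of types theorem. ■

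For slower growth we use three classical facts (Gnedenko and Kolmogorov, 1954):

- Any weak limit of centered row sums of an infinitesimal array of independent nonnegative variables is infinitely divisible, with Lévy measure on $(0,\infty)$.
- A nondegenerate infinitely divisible law has unbounded support.
- If the row sums of independent symmetric variables $Z_i$ tend to $0$ in probability, then $\sum E\min(Z_i^2,1)\to0$.

**Lemma 3** *Along a sequence of $n$, let $Y_1,\dots,Y_n$ be i.i.d. and nonnegative, with sum $T$ and maximum $M$, and let $P(Y_1>0)\to0$. Suppose that numbers $\sigma=\sigma_n>0$ and random variables $\Gamma=\Gamma_n$ satisfy*
$$nE\min(Y_1/\sigma,1)^2\ge c>0,\qquad 0\le\Gamma\le K\sigma+o_P(1)(\sigma+M)$$
*for constants $c,K$. Suppose also that $(T-\Gamma-a_n)/s_n\Rightarrow\mu$, with $\mu$ nondegenerate. Then $\mu$ has unbounded support. If $K=0$, then $\mu$ is infinitely divisible with Lévy measure on $(0,\infty)$.*

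Proof: We may assume $c\le1/2$ and increase $\sigma$ until $nE\min(Y_1/\sigma,1)^2=c$. Put $d=\max(\sigma,s_n)$ and $J=\sum Y_i1_{\{Y_i>\sigma\}}$. Then $P(J=0)\ge1/2$, $\operatorname{Var}(T-J)\le\sigma^2$, and $M\le\sigma+J$. The assumed convergence therefore gives
$$(1+o_P(1))J=a_n-E(T-J)+O_P(d).$$
On the event $J=0$ this shows that the constant $a_n-E(T-J)$ is $O(d)$. Hence $J=O_P(d)$ and $\Gamma\le K\sigma+o_P(d)$.

Pass to a subsequence on which $((T-a_n)/d,\Gamma/d)\Rightarrow(T',\Gamma')$, $s_n/d\to\lambda$ and $\sigma/d\to\lambda'$. Then $\max(\lambda,\lambda')=1$ and $0\le\Gamma'\le K\lambda'$. The variable $T'-\Gamma'$ is distributed as $\lambda\xi$, where $\xi$ has law $\mu$. Also $T'$ is infinitely divisible with Lévy measure on $(0,\infty)$.

Suppose $T'$ were constant. Symmetrization would give $nE\min(|Y_1-Y_2|/d,1)^2\to0$. But this quantity is at least $P(Y_2=0)\,c\,(\sigma/d)^2$. So $\lambda'=0$, $\lambda=1$ and $\Gamma'=0$, and $\mu$ would be degenerate.

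Thus $T'$ has unbounded support. Since $\Gamma'$ is bounded, $\lambda>0$ and $\mu$ has unbounded support. If $K=0$, then $\mu$ is the law of $T'/\lambda$. ■

**Theorem 2** *Assume (A1), and suppose the distribution has profile $v$.*

*(i) If $\liminf v'/\sqrt v>0$, every limit law has unbounded support.*

*(ii) If $v'/\sqrt v\to\infty$, every limit law is infinitely divisible, with Lévy measure on $(0,\infty)$.*

Proof: The profile constrains only $F$, so the sizes of individual objects may vary wildly with their ratio. We begin by choosing values of $n$ at which this variation is harmless.

For large $x$ choose $\omega_x>0$ with
$$xE\big(\min(W/\omega_x,1)^2;\ R\ge t_x\big)=1.$$
This is possible because $xP(R\ge t_x)\ge t_x>1$. Splitting at $W=\omega_x$ and using the Cauchy–Schwarz inequality gives
$$1=xF(t_x)\le\omega_x\sqrt x+1/t_x.$$
So $\omega_x\ge1/(2\sqrt x)$, and there is a sequence $x\to\infty$ along which $\omega_{x/2}\le4\omega_{2x}$. Writing $\omega=\omega_{2x}$, we have
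$$xE\big(\min(W/\omega,1)^2;\,R\ge t_{2x}\big)=\tfrac12,\qquad xE\big(\min(W/\omega,1)^2;\,R\ge t_{x/2}\big)\le32.\tag{2.2}$$

Call an object *heavy* if $W>\omega$. Define measures on $[1/2,2]$ by $\nu_x[\alpha,\beta]=xP(W>\omega,\ t_{\alpha x}\le R\le t_{\beta x})$. They have mass at most $32$, so we may assume that they converge weakly. Choose $\lambda\in(3/4,1)$ that is not an atom of the limit, and set $n=\lfloor\lambda x\rfloor$. Then
$$\lim_{\varepsilon\to0}\ \limsup_n\ nP\big(W>\omega,\ t_{(1-\varepsilon)n}\le R\le t_{(1+\varepsilon)n}\big)=0.\tag{2.3}$$

The heavy objects with $R\ge t_{x/2}$ have expected total weight at most $32/t_{x/2}\to0$. By continuity we can therefore choose $t=t_{n'}$, with $n'\le n$ and $n'/n\to1$, such that
$$nE(W;\ W\le\omega,\ R\ge t)=1.$$

Put $\Delta=v'(\log n)$ and $\sigma=\omega\Delta$. By Lemma 1(ii), $t\sim v(\log n)$, $\Delta=O(t)$ and $t=O(t_{x/2})$. Since $v''/v'$ is bounded, there are constants $c,C>0$ such that, for each fixed $\varepsilon\in(0,1/4]$ and all large $n$,
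$$c\varepsilon\Delta\le t_{(1+\varepsilon)n}-t\le t_{(1+\varepsilon)n}-t_{(1-\varepsilon)n}\le C\varepsilon\Delta.\tag{2.4}$$
In particular $Y_1\ge c\Delta W_1/4$ when $R_1\ge t_{2x}$. By (2.2), $nE\min(Y_1/\sigma,1)^2$ is bounded away from $0$.

We next bound $\zeta$. The objects of ratio at least $t$ that are not heavy have total weight $1+O_P(\omega)$, by (2.2) and the choice of $t$. The heavy ones number $O_P(1)$. Each weighs $Y_i/(R_i-t)$, which is $O_P(1)M/\Delta$ by (2.3) and (2.4), where $M=\max Y_i$. Hence
$$\Delta|\zeta|=O_P(1)(\sigma+M).\tag{2.5}$$
Also $\zeta=o_P(1)$, since $E\zeta\to0$ and $\operatorname{Var}\zeta=O(1/t)$.

After passing to a subsequence, one of two cases holds.

*Case 1: $\theta:=(\omega t/\Delta)^{1/2}\to0$.* Take $w=\theta\sigma/t$, so that $tw=o(\sigma)$. By (2.2), the objects with $R\ge t_{x/2}$ and $W>w$ have expected total weight at most $32\omega^2/w+o(1)=32\theta+o(1)\to0$.

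*Case 2: $\omega t/\Delta$ is bounded away from $0$.* Take $w=1/t_{x/2}$. No object with $R\ge t_{x/2}$ weighs more than $w$, and $tw=O(1)$. Since $\sigma=(\omega t/\Delta)(\Delta^2/t)$, we have $tw=O(\sigma)$ under (i) and $tw=o(\sigma)$ under (ii).

In both cases, with high probability, the objects of weight at most $w$ have total weight at least $\varepsilon/2\ge|\zeta|$ in each of the ratio ranges $[t_{(1-\varepsilon)n},t)$ and $[t,t_{(1+\varepsilon)n}]$. Lemma 2 gives $L(t)-V_n\le C\varepsilon\Delta|\zeta|+O(tw)$. As $\varepsilon$ is arbitrary, (2.5) yields
$$0\le L(t)-V_n\le K\sigma+o_P(1)(\sigma+M),$$
with $K=0$ under (ii). Lemma 3 completes the proof. ■

Theorems 1 and 2 do not assert that a limit law exists. The next two theorems show that their growth thresholds cannot be lowered.

**Theorem 3** *Let $v$ be a profile such that $v''/v'$ converges and $\int^\infty v^2e^{-u}du<\infty$. Some distribution satisfying (A1) has profile $v$ and a compound Poisson limit law.*

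**Theorem 4** *Let $v$ be a profile with $v''/v'=O(1/u)$ and $v(u)=o(u^2)$, and let $\mu$ be any nondegenerate law on $\mathbb R$. There is a distribution with a joint density on $(0,1)^2$, satisfying (A1) and having profile $v$, for which $V_n/v(\log n)\to1$ in probability and $\mu$ is a limit law.*

## 3 EXAMPLES

In both examples an object is generated from a parameter $U\ge u_0$, its *depth*, where $u_0$ is a large constant. The densities we specify have total mass less than $1$. With the remaining probability the object is *junk*, with $(W,X)$ uniform on $(\frac12,1)\times(0,1)$.

### Example 1 (proof of Theorem 3)

Let $\rho=\lim v''/v'$ and $g=v'/v$. By l'Hôpital's rule $g\to\rho$, so $\rho\ge0$ and $(\log g)'\to0$.

The function $\psi=v^2+v/g$ is integrable against $e^{-u}$, because $\psi=O(v^2)$ if $\rho>0$ and $\psi=e^{o(u)}$ if $\rho=0$. Put
$$w(u)=\psi(u)^{-1}\Big(\int_u^\infty\psi(z)e^{-z}dz\Big)^{1/2}.$$
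Then $wv^2\to0$, $wv=o(g)$, and $\int^\infty e^{-u}w(u)^{-1}du<\infty$. We use two kinds of object, both of ratio $v(U)$:

- *grains*, with depth density $e^{-U}/w(U)$ and weight $w(U)$;
- *prizes*, with depth density $e^{-U}$ and value $1/2$.

Then (A1) holds and $F(v(u))=e^{-u}(1+O(1/v(u)))$, so the profile is $v$.

Put $u=\log n$, $t=v(u)$ and $s_n=g(u)/2$. For $z\ge0$ the quantity
$$\frac{1-t/v(u+z)}{g(u)}=\frac{1-\exp(-\int_u^{u+z}g)}{g(u)}$$
is at most $ze^{z/4}$ when $u$ is large. It converges to $\varphi(z)=(1-e^{-\rho z})/\rho$, read as $z$ when $\rho=0$.

The number of prizes deeper than $u$ is binomial$(n,1/n)$, and their excess depths are independent standard exponentials $E_i$. Their contribution to $L(t)$, divided by $s_n$, thus converges in law to $\sum_{i\le\Pi}\varphi(E_i)$, where $\Pi$ is an independent Poisson variable of mean $1$. The contribution of the grains has variance at most
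$$\int_0^\infty(wv^2)(u+z)\,\big(1-t/v(u+z)\big)^2e^{-z}dz=o(s_n^2).$$

The grains deeper than $u$ have total weight $1+o_P(1/t)$, so $\zeta=O_P(1/t)$. Apply Lemma 2 using the grains whose depth is within $\varepsilon$ of $u$. They weigh $o(s_n/t)$ each, and their ratios are within $C\varepsilon ts_n$ of $t$. Their total weight on either side of $u$ tends in probability to a positive constant. Hence $L(t)-V_n\le\varepsilon\,O_P(s_n)+o(s_n)$ for every small $\varepsilon$, and $V_n$ has the same compound Poisson limit as $L(t)$. ■

### Example 2 (proof of Theorem 4)

The construction combines two devices.

The first is parity, as in the integer programs of Jeroslow (1974). In a suitable unit, ordinary objects have nearly even weights and the capacity is odd. A good packing must then contain an odd object, which we call a *key*. A small penalty prevents it from containing more than one.

The second device makes keys expire. Ordinary objects of higher ratio are slightly heavier, in such a way that a key of depth $U$ fits with the best of them only while $\log n$ is below about $U$. The usable keys then form a Poisson process whose law does not change with $n$. The best of them determines the fluctuation of $V_n$, and we are free to choose its law.

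**The distribution.** Define $r=r(u)$, with $r\sim v$, by $r/(1-r^{-2})=v$. The hypothesis on $v''$ gives $v(u)\ge\int_{u/2}^uv'\ge cuv'(u)$. Differentiating the definition of $r$, we obtain
$$r''/r'=O(1/u),\qquad r'/r=O(1/u),\qquad r'\ge u^{-C}$$
for large $u$. Put
$$\eta=\frac{r'}{\sqrt r},\qquad q=\frac{r'}{1+r'},\qquad s=\eta^{2/3}q^{1/3},\qquad\gamma=\eta^{1/3}q^{2/3}.$$
Since $r=o(u^2)$, we have $\eta=O(\sqrt r/u)\to0$, and so $\eta/q=r^{-1/2}+\eta\to0$. Therefore
$$\eta=o(s),\qquad s=o(\gamma),\qquad\gamma=o(\min(1,r')).\tag{3.1}$$
Each of $r,r',\eta,s,\gamma$ changes by a factor $1+o(1)$ when $u$ changes by $O(\log u)$. Let
$$a(u)=\int_0^\infty r(u+z)e^{-z}dz.$$
Then $r\le a\sim r$ and $a'\sim r'$, by dominated convergence.

Let $\kappa(u)$ be the power of $1/3$ for which $1/9<\kappa(u)r(u)\le1/3$. Let $p=1/100$, and let $Q$ be the quantile function of $\mu$. Take $u_0$ so large that $r\ge10$ and $\gamma\le p/4$ on $[u_0,\infty)$. There are two kinds of object besides junk, and each has a *base weight* $B$.

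*Ordinary objects* have depth density $e^{-U}/(2\kappa(U))$, and
$$B=2\kappa(U),\qquad X=Br(U),\qquad W=B\big(1-r(U)^{-2}\big).$$

*Keys* also carry a mark $y$. The pair $(U,y)$ has density $e^{-U}$ on $\{0<y<r(U)\}$, and
$$B=\kappa(U),\qquad X=Br(U)-p+\beta,\qquad W=B\big(1-r(U)^{-2}\big)+a(U)^{-2}.$$
The *bonus* $\beta$ is the point of $[-\gamma(U),\gamma(U)]$ nearest to $s(U)Q(e^{-y})$.

All weights and values lie in $(0,1)$. We analyze this distribution first and smooth it at the end.

**Preliminary estimates.** Put $u=\log n$, $t=r(u)$, $D=r'(u)$ and $Z=2\log t=O(\log u)$. Write $r_i=r(U_i)$. The symbols $\eta$ and $s$ without an argument are evaluated at $u$.

The depth density is at most $6r(U)e^{-U}$, so the expected number of objects deeper than $u+Z$ is $O(1/t)$. We work on the event that there are none. Then
$$B_i|r_i-t|\le2DZ/t=o(\eta)\qquad\text{whenever }U_i\ge u-1.\tag{3.2}$$

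In this example let
$$L=t+\sum_{i\text{ ordinary}}B_i(r_i-t)^+.$$
Its mean is $a(u)$, and its variance is at most $t^{-1}\int_0^\infty(r(u+z)-t)^2e^{-z}dz=O(\eta^2)$. Thus
$$L=a(u)+O_P(\eta).\tag{3.3}$$

Write $X(S)$ and $W(S)$ for the value and weight of a set $S$. If $S$ contains no junk, put
$$B(S)=\sum_{i\in S}B_i,\qquad N(S)=\sum_{i\in S}B_ir_i,\qquad\Lambda(S)=\sum_{i\in S}B_i(t-r_i)^+.$$
Then $X(S)=N(S)-\sum_{\text{keys }i\in S}(p-\beta_i)$, and
$$N(S)=L-t(1-B(S))-\Lambda(S)-\sum_{\text{ordinary }i\notin S}B_i(r_i-t)^++\sum_{\text{keys }i\in S}B_i(r_i-t)^+.\tag{3.4}$$

Call $S$ *complete* if it contains no junk, contains exactly one key, and has $B(S)=1$. If its key has depth $U$, then
$$W(S)=1-\sum_{i\in S}B_ir_i^{-2}+a(U)^{-2}.\tag{3.5}$$

**Lemma 4** *With high probability, every feasible $S$ with $X(S)\ge L-2p$ is complete and has $r_i\ge t/2$ for all $i\in S$.*

Proof: Feasibility gives $X(S)\le t+\sum_{i\in S}(X_i-tW_i)$. A junk object contributes at most $1-t/2$ to this sum. Any other object contributes at most
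$$B_i(r_i-t)+tB_ir_i^{-2}-\tfrac34p\,1_{\{i\text{ is a key}\}}.$$
If $r_i<t/2$, this is at most $-0.49\,tB_i<-1/10$, because $tB_i>2/9$.

Over the objects with $r_i\ge t/2$, the middle terms total at most $8/t$, since $B_i\le2W_i$. Their remaining terms total at most $L-t$, by (3.2). So a set containing junk or an object with $r_i<t/2$ has value at most $L+8/t-1/10<L-2p$.

For any other feasible set, $B(S)(1-4t^{-2})\le1$. Let $\kappa_*=\kappa(u+Z)\ge1/(10t)$. The base weights of ordinary objects are even multiples of $\kappa_*$. Those of keys, and the number $1$, are odd multiples. Since $B(S)\le1+8t^{-2}<1+\kappa_*$, it follows that $B(S)\le1$.

If $S$ has $k$ keys, then (3.2) and (3.4) give
$$X(S)\le L-t(1-B(S))-0.7pk.$$
As $t\kappa_*>2p$, the assumption $X(S)\ge L-2p$ forces $B(S)=1$ and $k\le2$. By parity, $k=1$. ■

**Lemma 5** *Uniformly over feasible complete sets $S$ with all $r_i\ge t/2$,*
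$$N(S)\le a(u)-\tfrac1{13}\big(a(u)-a(U)\big)^++O_P(\eta),$$
*where $U$ is the depth of the key of $S$.*

Proof: By (3.2)–(3.4),
$$N(S)+\Lambda(S)\le a(u)+O_P(\eta).\tag{3.6}$$
This settles the case $U\ge u$. In general, convexity and Taylor's theorem give
$$a(U)^{-2}\ge t^{-2}-2t^{-3}(a(U)-t),\qquad r_i^{-2}\le t^{-2}-2t^{-3}(r_i-t)+48t^{-4}(r_i-t)^2.$$
Substitute these in (3.5) and use $W(S)\le1$. The result is
$$N(S)\le a(U)+\frac{24}t\sum_{i\in S}B_i(r_i-t)^2.$$

The terms with $r_i<t$ contribute at most $12\Lambda(S)$. The terms with $r_i>t$, even summed over the whole sample, contribute a quantity of mean $O(D^2/t)=O(\eta^2)$. Hence $N(S)\le a(U)+12\Lambda(S)+O_P(\eta)$. Adding $12$ times (3.6) proves the lemma. ■

**Lemma 6** *Fix $\delta\in(0,1)$. With high probability, each key of depth in $[u+\delta,u+1/\delta]$ belongs to a complete set $S$ whose members all have depth at least $u-1$ and which satisfies*
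$$N(S)=a(u)+O_P(\eta),\qquad W(S)\le1-\delta D/(4t^3).$$
*The error term is uniform in the key.*

Proof: Let $\kappa=\kappa(u-1)$. On $[u-1,u+Z]$ the function $\kappa(\cdot)$ takes no values other than $\kappa$ and $\kappa/3$. Call an object *small* if $\kappa(U_i)=\kappa/3$. Small objects are deeper than all others.

Begin with the key. If it is small, add an ordinary object deeper than $u+1/\delta$. One exists with high probability, and it too is small. In either case the base weight so far is $\kappa$.

List the remaining ordinary objects of depth at least $u-1$, deepest first. Discard at most two small ones, so that the other small ones form consecutive triples. Treat each triple, and each object that is not small, as a block. Every block has base weight $2\kappa$. Add the first $(1-\kappa)/(2\kappa)$ blocks; this number is an integer.

For $z=-1,0,1$, the ordinary objects deeper than $u+z$ have total base weight $e^{-z}+O_P(t^{-1/2})$. So with high probability there are enough blocks, and the resulting set $S$ is complete. Apart from at most three exceptions, its ordinary members are exactly those deeper than a cut-off in $[u-1,u+1]$.

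The ordinary objects between this cut-off and $u$ have total base weight $O_P(t^{-1/2})$ and satisfy $|r_i-t|\le2D$. Equations (3.2)–(3.4) now give $N(S)=a(u)+O_P(\eta)$.

Since $\eta=o(D)$, we have $N(S)\le a(u)+\delta D/4$ with high probability. The depth $U$ of the key satisfies $a(U)\ge a(u)+\delta D/2$. By (3.5) and Jensen's inequality,
$$W(S)\le1-N(S)^{-2}+a(U)^{-2}\le1-\delta D/(4t^3).\qquad■$$

**The limit law.** Let $y_n$ be the least mark among keys of depth at least $u$, and put $\xi_n=Q(e^{-y_n})$. For fixed $y>0$ and large $n$ we have $P(y_n>y)=(1-y/n)^n$. So $e^{-y_n}$ is asymptotically uniform on $(0,1)$, and $\xi_n\Rightarrow\mu$. We claim that
$$V_n=a(u)-p+s\,\xi_n+o_P(s).\tag{3.7}$$

Fix $\delta\in(0,1)$. The points $(U_i-u,y_i)$ of the keys with depth at least $u-\delta$ converge to a Poisson process of intensity $e^{-z}dz\,dy$ on $[-\delta,\infty)\times(0,\infty)$. The one with least mark has depth in $[u+\delta,u+1/\delta]$ with probability tending to $e^{-2\delta}-e^{-\delta-1/\delta}$. This limit tends to $1$ as $\delta\to0$, so it suffices to prove (3.7) on that event.

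On that event the key in question has mark $y_n$. By (3.1) its bonus is $s\xi_n+o_P(s)$. Lemma 6 then gives the lower bound in (3.7).

In particular $V_n\ge L-2p$ with high probability, so Lemmas 4 and 5 apply to an optimal set. Let $U$ be the depth of its key and $\beta$ the bonus.

Suppose first that $U<u-\delta$. Since $r(U)\ge t/2$, $U$ is large, and
$$a(u)-a(U)\ge\tfrac\delta2\max(D,r'(U)),\qquad\beta\le\gamma(U)=o(r'(U)).$$
Lemma 5 gives $V_n\le a(u)-p-\delta D/30+O_P(\eta)$. Because $s=o(D)$, this contradicts the lower bound with high probability.

Hence $u-\delta\le U\le u+Z$, and the mark of the key is at least $y_n$. On this range $s(U)/s\to1$ and $\gamma(U)/s\to\infty$ uniformly. Since $Q$ is nondecreasing, $\beta\le s\xi_n+o_P(s)$. Lemma 5 now gives the upper bound in (3.7).

**Smoothing.** For each object other than junk, replace $X$ by $X(1-\theta e^{-U})$ and $W$ by $W(1+\theta'e^{-U})$, where $\theta,\theta'$ are independent and uniform on $(0,1)$. The new pair has a joint density on $(0,1)^2$.

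The change cannot increase $V_n$. For the set in Lemma 6, it adds $O(1/n)$ to the weight and removes $O(t/n)$ from the value. Both $D/t^3$ and $s/t$ exceed a fixed negative power of $\log n$, so that set remains feasible and loses only $o(s)$. Thus (3.7) still holds.

For fixed $\theta,\theta'$, the ratio of an ordinary object is a $C^1$ function of $U$ whose range contains $[v(u_0),\infty)$. Every subset of that half-line with positive Lebesgue measure therefore has positive probability, and (A1) holds.

It remains to check the profile. An ordinary object has ratio $v(U)(1+O(e^{-U}))=v(U+o(1))$ and weight $(1+o(1))B$. These objects contribute $(1+o(1))e^{-u}$ to $F(v(u))$. A key has weight $O(1/r(U))$ and ratio at most $(1-2p)v(U)$. Its ratio can reach $v(u)$ only if $U-u\to\infty$, so keys contribute $o(e^{-u})$.

The profile is therefore $v$. By (3.7), $V_n/v(\log n)\to1$ in probability and
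$$\frac{V_n-a(\log n)+p}{s(\log n)}\Rightarrow\mu .$$
This completes the proof of Theorem 4. ■
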